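# The length of the exponent-ray path in games without interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doup, van den Elzen and Talman compared three simplicial algorithms for the nonlinear complementarity problem on the simplotope. We ask what these algorithms do with an $N$-person game in which each player has $K$ strategies and a payoff that depends only on his own choice. The product-ray algorithm then follows one line segment and the sum-ray algorithm at most $N$. We show that the exponent-ray algorithm solves a mountain climbing problem with $N$ climbers, and we count the segments of its path for generic data and fixed $K$. From the barycentre the largest number is $(2K-3)^N$ for even $K$, but $(2K-5)^Ne^{o(N)}$ for odd $K$, and $2N+1$ for $K=3$. If $K\ge4$ and the payoffs are drawn independently from a bounded density with a finite moment of order $K-2$, the number from the barycentre is $\exp(\Theta(\sqrt N))$ with probability tending to one. If instead the players' starting points are drawn independently from a bounded density supported away from the boundary, the expected number is $\exp(O(\sqrt N))$ for all payoffs without ties, and for $K\ge3$ this order is attained. In the absence of degeneracy, the number of segments is a lower bound on the number of pivot steps for every grid size, also when sufficiently weak interaction is added.

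Keywords: simplicial algorithm, adjustment process, pivot steps, mountain climbing, increasing subsequences

## 1. Introduction

Let $S$ be the product of $N$ copies of the unit simplex in $\mathbb R^K$, $K\ge2$, and write its points as $x=(x_1,\dots,x_N)$. Let $z:S\to\mathbb R^{NK}$ be continuous, with $x_j\cdot z_j(x)=0$ for all $j$ and $x$. The nonlinear complementarity problem (NLCP) asks for a point with $z(x)\le0$. A game with expected payoffs $u_j$ gives the function
$$z_{jk}(x)=u_j(k,x_{-j})-u_j(x),$$
and the solutions are its Nash equilibria.

Doup, van den Elzen and Talman [1] treat three algorithms for this problem: the sum-ray algorithm of van der Laan and Talman [10], the product-ray algorithm of Doup and Talman [2], and their own exponent-ray algorithm. Each approximates an adjustment process of van den Elzen, van der Laan and Talman [5]. The exponent-process is appealing because it uses only the signs of $z$. In the experiments of [1] the exponent-ray algorithm was competitive on economies but lost to the product-ray algorithm on games, and the authors suggested that the dependence of each player on the others might be responsible.

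In this paper we ask how long the three paths are when there is no such dependence. A game is *without interaction* if $u_j(x)=g_j\cdot x_j$ for vectors $g_j\in\mathbb R^K$. It is described by $NK$ numbers and is solved by picking the largest entry of each $g_j$. The sum- and product-process find this solution almost directly, but the exponent-process need not. For instance, with
$$g_j=(40N,\ 20N+j,\ 20N-j,\ -80N),\qquad j=1,\dots,N, \tag{1.1}$$
its path from the barycentre has $5^N$ segments.

The reason is as follows. When a player's expected payoff reaches the payoff of one of his favoured strategies, he has to drop that strategy while keeping his payoff constant. To do so he returns weight to his bad strategies. The weight on bad strategies is governed by one parameter common to all players, so the others must retrace their steps. We determine the exact exponential growth rate that can result, which from the barycentre depends on the parity of $K$. We also show that long paths are typical: for $K\ge4$ and, say, uniform or normal payoffs, the number of segments is $\exp(\Theta(\sqrt N))$.

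Long paths are known for other methods on constructed instances. Todd [13] gave linear systems on which piecewise linear homotopy algorithms take exponentially many steps, and Savani and von Stengel [12] gave games on which the Lemke–Howson algorithm does. Goldberg, Papadimitriou and Savani [7] proved that the equilibria selected by several homotopy methods are PSPACE-complete to compute. Our lower bounds hold for games with dominant strategies and for independent random payoffs, and they come with matching upper bounds. We know of no earlier result separating the three algorithms of [1].

Our tool is the mountain climbing problem; see Whittaker [14], and Goodman, Pach and Yap [8], whose graph argument we use. Its worst case for two climbers was analysed by Dyer, Jerrum and Müller [3]. We bound the length of a climb with any number of climbers, from both sides, by counting chains of nested intervals. The closest result we know is that of Terzi and Mungan [15] on the Preisach model of hysteresis. They show that its reachable states are as numerous as the increasing subsequences of a permutation, whose mean number was found by Lifschitz and Pittel [11]. When every mountain has a single dip, Theorem 3.4 below is a weighted analogue of their formula.

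Section 2 describes the three paths and Section 3 contains the bounds for climbs. The worst case is determined in Section 4, and random payoffs and starting points are treated in Section 5. Section 6 carries the results over to the algorithms and to games with weak interaction.

## 2. The three processes in a game without interaction

We assume throughout that the payoffs of a player are distinct, and we number his strategies so that $g_{j1}>\dots>g_{jK}$. The function $z_{jk}(x)=g_{jk}-g_j\cdot x_j$ is affine. The only solution is the vertex $x^*$ with $x^*_{j1}=1$ for all $j$. The starting point $v$ lies in the interior of $S$, and $\mu_j=g_j\cdot v_j$.

We recall the processes from [1, Section 4]. The *product-process* consists of points $x\ge bv$, $0\le b\le1$, with $x_{jk}=bv_{jk}$ unless $z_{jk}(x)$ is a largest component of $z_j(x)$. In the *sum-process* each player has his own factor $b_j$, and $x_{jk}=b_jv_{jk}$ unless $z_{jk}(x)$ is a largest component of $z(x)$.

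**Lemma 2.1.** *The product-process follows the segment $[v,x^*]$. The sum-process follows at most $N$ segments.*

*Proof.* Only first strategies can be maximal. Hence $x_j=v_j+t_j(x_j^*-v_j)$ and $z_{j1}(x)=(1-t_j)(g_{j1}-\mu_j)$. In the product-process all $t_j$ are equal. In the sum-process $t_j=\max\{0,1-\omega/(g_{j1}-\mu_j)\}$, where $\omega$, the largest component of $z(x)$, decreases to zero. $\square$

For a sign vector $s\in\{-1,0,+1\}^{NK}$, let $A(s)$ be the set of $x\in S$ for which there are numbers $0\le b\le1\le a_j$ with
$$bv_{jk}\le x_{jk}\le a_jv_{jk}\qquad\text{for all }j,k,$$
with equality on the left if $s_{jk}=-1$ and on the right if $s_{jk}=+1$. A vector *agrees* with $s$ if its components are $\le0$, $=0$ or $\ge0$ where $s$ is $-1$, $0$ or $+1$ respectively. The *exponent-process* is the path from $v$ formed, for varying $s$, by points $x\in A(s)$ such that $z(x)$ agrees with $s$. We put $t=1-b$.

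Consider one player and drop the index $j$. Suppose that no $g_k$ equals $\mu$, and let $d$ be the number of $k\ge2$ with $g_k>\mu$, so that $0\le d\le K-2$. Define
$$W_r=v_1+\dots+v_r,\qquad p_r=(v_1,\dots,v_r,0,\dots,0)/W_r,\qquad M_r=g\cdot p_r .$$
Then $M_1>\dots>M_K=\mu$. In the interior of $S$ we have $z_1>\dots>z_K$ and $z_1>0>z_K$. This leaves two kinds of sign pattern, for which the condition $x\in A(s)$ reads as follows:
$$\begin{array}{lll}
\text{rising pattern } r: & r\text{ plus signs, then minus signs;} & x=(1-t)v+tp_r,\\
\text{falling pattern } r: & r\text{ plus signs, a zero, then minus signs;} & x=(1-t)v+tp,\ \ p\in[p_r,p_{r+1}].
\end{array}\tag{2.1}$$
For $1\le r\le d$ let
$$t_r^-=\frac{g_{r+1}-\mu}{M_r-\mu},\qquad t_r^+=\frac{g_{r+1}-\mu}{M_{r+1}-\mu},\tag{2.2}$$
and put $t^-_{d+1}=0$ and $t_0^+=1$.

The rising pattern $r$ requires $g_{r+1}\le g\cdot x\le g_r$. This means $r\le d+1$ and $t\in[t_r^-,t_{r-1}^+]$. The falling pattern $r$ requires $g\cdot x=g_{r+1}$. This has a solution exactly when $r\le d$ and $t\in[t_r^-,t_r^+]$, and the solution $x$ is unique and affine in $t$. The admissible strategies of the player therefore form a polygonal arc along which $t$ runs through
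$$0\nearrow t_d^+\searrow t_d^-\nearrow t_{d-1}^+\searrow\cdots\nearrow t_1^+\searrow t_1^-\nearrow1 .\tag{2.3}$$
We call $\log(t/(1-t))$ the *height*. Until Section 6, lengths are measured in this scale.

**Definition 2.2.** A *zigzag* is a sequence $-\infty=c_0<c_1>c_2<\dots>c_{2d}<c_{2d+1}=+\infty$. Its finite terms are its *turning points*, alternately *peaks* and *valleys*. Two consecutive terms bound a *leg*, whose *range* is the closed interval between them. A leg is *inner* if its range is bounded.

Thus (2.3) gives each player a zigzag. As in (2.3), we number peaks, valleys and falling legs $d,\dots,1$ in order of appearance.

**Lemma 2.3.** *Valley $r$ and peak $r$ of a player have heights $q_r$ and $q_r+w_r$, where*
$$q_r=\log\frac{g_{r+1}-\mu}{M_r-g_{r+1}},\qquad w_r=\log\frac{W_{r+1}}{W_r}.\tag{2.4}$$
*Conversely, given $v$ and $d\le K-2$, every zigzag whose falling legs have lengths $w_d,\dots,w_1$ arises from some payoff vector.*

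*Proof.* Formula (2.4) follows from (2.2) and the identity $W_{r+1}(M_{r+1}-g_{r+1})=W_r(M_r-g_{r+1})$.

For the converse we construct $g$ with $\mu=0$. Let $t_r^\pm$ be the prescribed turning points in the scale $t$. Put $g_1=1$ and successively $g_{r+1}=t_r^-M_r$ for $r=1,\dots,d$. By the same identity $g_r/M_r=t^+_{r-1}$, which exceeds $t_r^-$. Hence $0<g_{r+1}<g_r$. Finally choose the remaining $K-1-d\ge1$ payoffs negative and distinct, with $g\cdot v=0$. $\square$

The players are coupled only by the requirement that they stay at equal heights.

**Definition 2.4.** A finite family $F$ of zigzags is *generic* if all turning points of all its members are different. A *piece* of $F$ is a choice of one leg from each member such that the ranges intersect. The intersection is the *range* of the piece. Two pieces are *adjacent* if they differ in only one member, use consecutive legs of it, and have the turning point between these legs in their ranges.

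In a generic family the range of a piece has positive length, and each finite end of it yields exactly one adjacent piece. Only the piece made of first legs is unbounded below, and only the piece made of last legs is unbounded above. The adjacency graph therefore consists of cycles and one path, which joins these two pieces. We call this path the *climb* of $F$ and denote its number of pieces by $\ell(F)$. A family without turning points, including the empty family, has one piece, with range $\mathbb R$.

**Genericity assumption.** No $g_{jk}$ equals $\mu_j$, and the family $F$ of the players' zigzags is generic.

We then call $(g,v)$ generic and write $\ell=\ell(F)$. By the description above, the exponent-process runs from $v$ to $x^*$ along $\ell$ line segments, one for each piece of the climb and each with its own sign vector.

## 3. The length of a climb

All families in this section are generic.

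**Lemma 3.1.** *If $G\subset F$, every piece of the climb of $F$ restricts to a piece of the climb of $G$. In particular $\ell(F)\le\ell(G)\,\ell(F\setminus G)$.*

*Proof.* The first piece restricts to the first piece, and adjacent pieces restrict to equal or adjacent pieces. $\square$

The next definition is the one-dimensional case of the pairing used in topological persistence [4].

**Definition 3.2.** Take a shortest inner leg of a zigzag, the earliest one in case of a tie. Its range lies in the ranges of both its neighbours. To *cancel* it is to delete its two turning points, so that the three legs merge into one leg, longer than each of them. Repeat this until no inner leg is left. The ranges of the cancelled legs are the *bars* of the zigzag, and the last one is its *principal bar*.

A zigzag with $d$ peaks has $d$ bars. They appear in order of nondecreasing length, and they match each valley with a peak.

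A *chain* of $F$ is a set $C$ of bars, at most one from each member, that is totally ordered by inclusion. The empty set is a chain. Let
$$Z(F)=\sum_{C}2^{|C|},$$
and let $Z^0(F)$ be the same sum over the chains that consist of principal bars.

**Lemma 3.3.** *Let $B=[\alpha,\beta]$ be the first bar of $f\in F$, and suppose that no inner leg in $F$ is shorter. Let $F'$ be the family after this cancellation and $L$ the merged leg. The climb of $F$ arises from that of $F'$ as follows. A piece that uses $L$ and has range $[\alpha',\beta']\supset B$ is replaced by three pieces, with ranges $[\alpha',\beta]$, $[\alpha,\beta]$ and $[\alpha,\beta']$. Every other piece is replaced by one piece with the same range.*

*Proof.* We first show that no piece of the climb of $F'$ has a range $[\alpha',\beta']\subset B$. By genericity such a range would be strictly shorter than $B$, and hence than every leg in $F'$. So the valley $\alpha'$ and the peak $\beta'$ belong to different members. Moreover, both legs at $\alpha'$ and both legs at $\beta'$ cover $[\alpha',\beta']$. The four combinations of these legs, with the other legs fixed, form a cycle of pieces. But a piece of the climb lies on no cycle.

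Of the two neighbours of the cancelled leg, let $L^-$ be the one with top $\beta$ and $L^+$ the one with bottom $\alpha$. Then $L$ has the bottom of $L^-$ and the top of $L^+$. Consider a piece of the climb of $F'$ that uses $L$ and has range $[\alpha',\beta']$. Three cases remain.

* If $\alpha'<\alpha$ and $\beta'<\beta$, replace $L$ by $L^-$.
* If $\alpha'>\alpha$ and $\beta'>\beta$, replace $L$ by $L^+$.
* If $\alpha'<\alpha$ and $\beta'>\beta$, replace $L$ in turn by $L^-$, the cancelled leg and $L^+$. This gives three consecutively adjacent pieces.

Pieces not using $L$ are kept. All ranges are then as stated.

The leg used at the top end $\beta'$ is $L^-$ if $\beta'<\beta$ and $L^+$ otherwise. The leg used at the bottom end $\alpha'$ is $L^-$ if $\alpha'<\alpha$ and $L^+$ otherwise. Two adjacent pieces share their top end or their bottom end. If both use $L$, they receive the same leg at that end. If only one does, the shared end is an end of $L$, and the leg received has that same end. So adjacency is preserved. We obtain a path of distinct pieces from the first piece of $F$ to the last, and this is the climb. $\square$

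**Theorem 3.4.** *Every generic family satisfies*
$$Z^0(F)\le\ell(F)\le Z(F).$$
*If the set of all bars of $F$ is totally ordered by inclusion, then $\ell(F)=\prod_j(2d_j+1)$, where $d_j$ is the number of peaks of the $j$-th member.*

*Proof.* Let $J$ be empty, or a closed bounded interval that is not longer than any bar of $F$. Let $\ell_J$ count the pieces of the climb whose range contains $J$. Let $Z_J$ and $Z_J^0$ be the sums restricted to chains all of whose bars contain $J$. We prove $Z^0_J\le\ell_J\le Z_J$ by induction on the number of bars; the case $J=\emptyset$ is the first assertion. Without bars all three numbers are 1.

Take $B,f,F',L$ as in Lemma 3.3, and put $G=F\setminus\{f\}$. Let $c$ be the number of pieces that are replaced by three. Let $\chi=1$ if $J\subset B$ and $\chi=0$ otherwise. If $J\subset[\alpha',\beta']$ but $J\not\subset B$, then exactly one of the three new ranges contains $J$, because $J$ is not longer than $B$. Hence
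$$\ell_J(F)=\ell_J(F')+2\chi c .$$
In a chain containing $B$, this bar is the smallest element. Hence
$$Z_J(F)=Z_J(F')+2\chi Z_B(G).\tag{3.1}$$
By Lemma 3.1 and induction, $c\le\ell_B(G)\le Z_B(G)$. This gives the upper bound.

If $B$ is not principal, then $Z_J^0(F)=Z_J^0(F')$ and the lower bound follows. If $B$ is principal, then (3.1) also holds for $Z^0$. In that case $L$ has range $\mathbb R$, so $c=\ell_B(G)\ge Z_B^0(G)$, and the lower bound follows again.

Finally, suppose that all bars are nested. We claim that every choice of legs is a piece of the climb, with a range containing the smallest bar. If this holds for $F'$, then every piece of $F'$ has a range containing $B$, so every piece using $L$ is replaced by three. The claim for $F$ follows. $\square$

## 4. The worst case

At the barycentre $w_r=\log(1+1/r)$ for every player. So a falling leg can be moved by changing the payoffs, but it cannot be stretched. This is the source of the dependence on parity. Let $\ell^*(N,K)$ be the maximum of $\ell$ over all generic $(g,v)$ with $v$ the barycentre.

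**Theorem 4.1.**

(a) *The maximum of $\ell$ over all generic $(g,v)$ is $(2K-3)^N$.*

(b) *For even $K$, $\ell^*(N,K)=(2K-3)^N$.*

(c) *For fixed odd $K$, $(2K-5)^N\le\ell^*(N,K)\le(2K-5)^Ne^{o(N)}$. Moreover $\ell^*(N,3)=2N+1$.*

*Proof.* A player has at most $2K-3$ legs, so $\ell\le(2K-3)^N$. We shall use the following observation. If the range of each falling leg lies inside that of the next one, then these ranges are the bars. Indeed, the first falling leg is then the shortest inner leg, and cancelling it does not affect the later falling legs.

For (a), choose $v$ so that the numbers $w_{jr}$, $1\le r\le K-2$, are all different and decrease with $r$. By Lemma 2.3 we can give falling leg $r$ of player $j$ the range $[-w_{jr}/2,w_{jr}/2]$. These ranges are the bars and they are nested, so Theorem 3.4 applies.

From now on $v$ is the barycentre. Let $d$ be the largest even number not exceeding $K-2$. For each player $j$ and each odd $r<d$ choose a small number $\varepsilon=\varepsilon_{jr}>0$, all these numbers being different. By Lemma 2.3 we can give falling legs $r+1$ and $r$ the ranges
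$$[-\varepsilon,\ w_{r+1}-\varepsilon]\qquad\text{and}\qquad[\varepsilon-w_r,\ \varepsilon].$$
The rising leg between them has range $[-\varepsilon,\varepsilon]$, and these short legs are cancelled first. This leaves falling legs with ranges $[\varepsilon-w_r,\ w_{r+1}-\varepsilon]$. They grow as $r$ decreases, so they are the remaining bars. For equal $r$ and different players they are also nested, and they contain all the short bars. By Theorem 3.4, $\ell=(2d+1)^N$. This proves (b) and the lower bound in (c).

For $K=3$ a player has at most one bar, and all bars have length $\log2$. No two are nested, so Theorem 3.4 gives $\ell=1+2\sum_jd_j$. The maximum is $2N+1$.

Now let $K$ be odd and fix $n$. We claim that there is an $R=R(n,K)$ such that any $R$ players include $n$ players whose family $G$ satisfies
$$\ell(G)\le(2n+1)(2K-5)^n.\tag{4.1}$$
This is clear if $n$ of them have at most $K-3$ peaks. Otherwise many of them have $K-2$ peaks and the same permutation $\pi$ matching valleys with peaks. Their bars are
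$$[\,q_{jr},\ q_{j\pi(r)}+w_{\pi(r)}\,],\qquad r=1,\dots,K-2.$$
Every sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$ [6]. Applying this $K-2$ times, we find $n$ of these players along which each $q_{jr}$ is monotone in $j$.

Since $K-2$ is odd, $\pi$ has a cycle of odd length, possibly a fixed point. The directions of monotonicity cannot alternate around this cycle. So for some $r$ the sequences $q_{jr}$ and $q_{j\pi(r)}$ move in the same direction, and no two of the $n$ bars with this index $r$ are nested. A chain contains at most one of them, and each player has $K-3$ other bars. Hence
$$Z(G)\le(2K-5)^n+2n(2K-5)^{n-1},$$
which proves (4.1).

Remove such groups of $n$ players until fewer than $R$ players remain. Lemma 3.1 gives
$$\ell^*(N,K)\le(2K-3)^R\big((2n+1)^{1/n}(2K-5)\big)^N .$$
Since $n$ is arbitrary, (c) follows. $\square$

**Example 4.2.** In the game (1.1), started from the barycentre, $\mu_j=0$. With $\theta=j/(20N)$, formula (2.2) gives
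$$t_1^-=\frac{1+\theta}2,\qquad t_2^-=\frac{2(1-\theta)}{3+\theta},\qquad t_1^+=\frac{2(1+\theta)}{3+\theta},\qquad t_2^+=\frac{3(1-\theta)}4 .$$
These numbers lie respectively in the disjoint intervals
$$\left(\tfrac12,\tfrac{21}{40}\right],\qquad\left[\tfrac{38}{61},\tfrac23\right),\qquad\left(\tfrac23,\tfrac{42}{61}\right],\qquad\left[\tfrac{57}{80},\tfrac34\right).$$
In the scale $t$, the bars are $[t_2^-,t_1^+]$, which grows with $j$, and $[t_1^-,t_2^+]$, which shrinks with $j$. All $2N$ bars are nested, so $\ell=5^N$.

## 5. Random payoffs and random starting points

Let $f_1,\dots,f_N$ be independent random zigzags that almost surely form a generic family. Suppose that each has at most $D$ falling legs, of total length at most $\Lambda$. For $\tau=(r,r')\in\{1,\dots,D\}^2$, let $\xi_j^\tau\in\mathbb R^2$ have as coordinates valley $r$ and peak $r'$ of $f_j$. An event concerning $\xi_j^\tau$ is understood to include that both exist. We identify a bar with the point (bottom, top). It then equals $\xi_j^\tau$ for one $\tau$, which we call its *type*.

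Partition an axis-parallel square of side $\Lambda$ into $k\times k$ equal cells. A *$k$-staircase* is the union of the $2k-1$ cells on a path that goes from the upper left cell to the lower right cell by steps to the right and downwards. The square has at most $4^k$ such staircases, and any set of nested bars in the square lies in one of them. We shall use the following property.

(∗) If two points of a $k$-staircase are such that one exceeds the other in both coordinates, then they lie in the same row or the same column. So in one coordinate they differ by at most $\Lambda/k$.

The two arguments in the next lemma are adapted from standard ones for monotone subsequences of random points; compare [9, 11].

**Lemma 5.1.**

(a) *Suppose that $P(\xi_j^\tau\in\Sigma)\le\gamma/k$ for all $j,\tau,k$ and all $k$-staircases $\Sigma$. Then*
$$E\,\ell\le1+2ND\exp\big(2D^2\sqrt{8\gamma N}\big).$$

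(b) *Suppose that the $f_j$ have a common law, independent of $N$, and that the law of the principal bar has a nonzero absolutely continuous part. Then $P(\ell\ge e^{c\sqrt N})\to1$ for some $c>0$.*

*Proof.* (a) A cancellation lowers the total length of the falling legs, and the principal bar is the range of a falling leg. So no bar is longer than $\Lambda$.

A nonempty chain has a largest bar, say the $i$-th bar of $f_j$. There are at most $ND$ choices of $(i,j)$. Fix one and condition on $f_j$. The other bars of the chain then lie in a fixed square of side $\Lambda$. They are specified by disjoint sets of players, one set for each type. For $k\ge1$ given players, the probability that their points $\xi^\tau$ lie in a common $k$-staircase of this square is at most $(4\gamma/k)^k$. For disjoint sets of players these events are independent. Therefore
$$E\,Z\le1+2ND\Big(1+\sum_{k\ge1}\binom Nk\Big(\frac{8\gamma}k\Big)^k\Big)^{D^2}.$$
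The expression in the outer brackets is at most $\sum_{k\ge0}(8\gamma N)^k/k!^2\le\exp(2\sqrt{8\gamma N})$. Now apply Theorem 3.4.

(b) For some $\varepsilon\in(0,1]$, the law of the principal bar dominates $\varepsilon$ times Lebesgue measure on a set $U$ of area $a>0$ inside an axis-parallel unit square. Partition this square into $n\times n$ cells, where $n=\lceil\sqrt N\rceil$. The cells form $2n-1$ descending diagonals, and one of these meets $U$ in area at least $a/(2n)$.

Let $X$ be the number of cells of that diagonal which contain a principal bar. A cell meeting $U$ in area $a'$ contains one with probability at least $1-e^{-N\varepsilon a'}\ge N\varepsilon a'/2$, since $N\varepsilon a'\le1$. So $EX\ge N\varepsilon a/(4n)$, which is of order $\sqrt N$.

The events that two given cells are empty are negatively correlated, because $(1-p-p')^N\le(1-p)^N(1-p')^N$. Hence $\operatorname{Var}X\le EX$, and $X\ge EX/2$ with probability tending to one. Bars from different cells of the diagonal are nested, so $\ell\ge Z^0\ge3^X$. $\square$

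**Theorem 5.2.** *Fix $K\ge4$ and a probability density $\varphi$ on $\mathbb R$. Let the $NK$ payoffs be drawn independently from $\varphi$, and let $v$ be the barycentre. Then $(g,v)$ is almost surely generic, and for some $c>0$*
$$P\big(\ell\ge e^{c\sqrt N}\big)\to1\qquad(N\to\infty).$$
*If $\varphi$ is bounded and has a finite moment of order $K-2$, then also $E\,\ell\le e^{c'\sqrt N}$ for some $c'$. In that case $\ell=\exp(\Theta(\sqrt N))$ with probability tending to one.*

*Proof.* Write the ordered payoffs of a player as $g_k=\mu+\sigma y_k$, with $y_1=1$ and $\sum_ky_k=0$. The Jacobian of $g$ with respect to $(\mu,\sigma,y_2,\dots,y_{K-1})$ has absolute value $K\sigma^{K-2}$. So $(y_2,\dots,y_{K-1})$, which ranges over a bounded set, has the density
$$K\cdot K!\iint\sigma^{K-2}\prod_{k=1}^K\varphi(\mu+\sigma y_k)\,d\mu\,d\sigma .$$
Under the additional hypotheses this density is bounded. To see this, bound the $K-2$ middle factors by $\sup\varphi$ and use $g_1,g_K$ as variables of integration. Since $1-y_K>1$, we have $d\mu\,d\sigma\le dg_1\,dg_K$ and $\sigma\le g_1-g_K$. The remaining integral is finite by the moment condition.

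On the event $d\ge r$, that is $y_{r+1}>0$, formula (2.2) gives
$$t_i^-=\frac{i\,y_{i+1}}{y_1+\dots+y_i},\qquad i=1,\dots,r.$$
This map from $(y_2,\dots,y_{r+1})$ into $(0,1)^r$ is injective, and its Jacobian matrix is triangular with diagonal entries at least 1. Also, the derivative of $t$ with respect to the height is at most 1. Hence each $q_r$, and each pair $(q_r,q_{r'})$ with $r\ne r'$, has a density on the event that it exists. Under the additional hypotheses these densities are bounded.

Almost sure genericity follows. So does the hypothesis of Lemma 5.1(a) when the densities are bounded, with $D=K-2$ and $\Lambda=\log K$. For $r\ne r'$ we use that a $k$-staircase has area less than $2\Lambda^2/k$. For $r=r'$ the point $(q_r,q_r+w_r)$ moves on a line of slope one, and we use (∗). This proves the bound on $E\,\ell$, and Markov's inequality turns it into a bound in probability.

For the lower bound it suffices, by Lemma 5.1(b), that with positive probability the principal bar has a type $(r,r')$ with $r\ne r'$. A bar of type $(r,r)$ has length $w_r\le\log2$, so it is enough to find a longer bar.

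Suppose that $d\ge2$ and that the leg from valley 2 to peak 1 is shorter than $w_2=\log\frac32$. Both its neighbours are longer, and merging only makes them grow. So this leg is cancelled before either of them. Its cancellation creates a falling leg longer than $w_1=\log2$. That leg can only grow until it is cancelled in turn, and it then yields a bar longer than $\log2$.

It remains to see that this situation has positive probability. The support of the distribution has no isolated points, so it contains numbers $u>u'>u''$ with $u-u'<u'-u''$. At $g=(u,u',u',u'',\dots,u'')$ we have $\mu<u'$, since $K\ge4$, and (2.2) gives $0<t_2^-=t_1^+<1$. All nearby vectors with distinct entries are therefore as required. $\square$

The starting point is at the user's disposal. Choosing it at random removes the exponential worst case, but does not give a polynomial bound.

**Theorem 5.3.** *Fix $K\ge3$ and a distribution $\nu$ on the unit simplex with a bounded density and compact support in the interior. Let $v_1,\dots,v_N$ be drawn independently from $\nu$. For every game without interaction in which each player has distinct payoffs, $(g,v)$ is almost surely generic and*
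$$E\,\ell\le e^{c'\sqrt N},$$
*where $c'$ depends only on $K$ and $\nu$. There is a payoff vector such that, if all players have it, $P(\ell\ge e^{c\sqrt N})\to1$ for some $c>0$.*

*Proof.* Let all coordinates be at least $\varepsilon>0$ on the support of $\nu$. By (2.4) we may take $\Lambda=\log(1/\varepsilon)$. Write the starting point of a player as $((1-\lambda)v',\lambda)$, with $v'$ in the unit simplex of $\mathbb R^{K-1}$. Under the uniform distribution $v'$ and $\lambda$ are independent, and $\lambda$ has density at most $K-1$. The distribution $\nu$ is at most a constant times the uniform distribution restricted to $v_1'\ge\varepsilon$.

Fix such a $v'$. It determines $M_1,\dots,M_{K-1}$ and $w_1,\dots,w_{K-2}$, while $\mu=(1-\lambda)M_{K-1}+\lambda g_K$. So $q_r$ exists for $\lambda$ in an interval, and there
$$\frac{dq_r}{d\lambda}=\frac{M_{K-1}-g_K}{g_{r+1}-\mu}\ \ge\ \frac{M_{K-1}-g_K}{g_1-g_K}\ \ge\ v_1'\ \ge\ \varepsilon.\tag{5.1}$$
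Thus $\mu$ and the turning points have no atoms. For $r\ne r'$ the derivatives (5.1) are nowhere equal, so $q_r-q_{r'}$ has no atoms either. This gives genericity.

By (5.1), both coordinates of $\xi^\tau$ increase with $\lambda$ at rate at least $\varepsilon$. By (∗), the set of $\lambda$ for which $\xi^\tau$ lies in a given $k$-staircase has diameter at most $\Lambda/(\varepsilon k)$. So Lemma 5.1(a) applies with a constant $\gamma$ that does not depend on the payoffs.

For the last assertion take distinct payoffs close to $(1,1,0,\dots,0)$. Then $g_3<\mu<g_2$ on the support of $\nu$, and the only bar is $[q_1,q_1+w_1]$. The number $w_1=\log(1+v_2'/v_1')$ has a density, and by (5.1) so does $q_1$ given $v'$. Hence the bar has a density, and Lemma 5.1(b) applies. $\square$

## 6. The number of steps of the algorithms

The exponent-ray algorithm with grid size $1/m$ replaces a function by its piecewise linear interpolant on the V-triangulation. Before this is done, the component $(j,k)$ is changed from $0$ to an arbitrarily small number at the grid points with $x_{jk}=1$. We consider a single run from $v$ under the nondegeneracy assumption of [1, Section 3], and we use the following facts from [1, Sections 3 and 4].

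1. The algorithm traces a continuous path from $v$, and the interpolant at the current point agrees with the current sign vector $s$. It does not stop at an interior point at which some player has both a positive and a negative component.
2. As long as every $s_j$ contains both signs, the current point lies in $A(s)$, and $s$ changes by one component going to or from zero.
3. Each sign vector costs at least one pivot step. In the situation of fact 2, each new zero costs a function evaluation.

For generic $(g,v)$, let $2\eta$ be the smallest distance between two of the numbers $0$, $1$ and $t_{jr}^\pm$. Put
$$\kappa=\min_{j,k}|g_{jk}-\mu_j|,\qquad\delta=\min\Big\{\eta\kappa,\ \tfrac12\min_{j,\,k<K}(g_{jk}-g_{j,k+1})\Big\}.$$

**Theorem 6.1.** *Let $(g,v)$ be generic, with function $z$. Let $z'$ be the function of any NLCP on $S$ such that $|z'_{jk}-z_{jk}|<\delta$ on $S$ for all $j,k$. For every $m$, a nondegenerate run of the exponent-ray algorithm on $z'$ from $v$ makes at least $\ell$ pivot steps and at least $\ell/2$ function evaluations. If $z'=z$, it makes at most $(N+1)^2m\,\ell$ pivot steps.*

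*Proof.* Since $z$ is affine, the interpolant $\bar z$ of $z'$ also differs from $z$ by less than $\delta$ in every component. In particular $\bar z_{j1}>\dots>\bar z_{jK}$. In this proof ranges are taken in the scale $t$, and we extend $t$ to $S$ by $t=1-\min_{j,k}x_{jk}/v_{jk}$.

While $t\le1-\eta$ we have $x\ge\eta v$, so
$$z_{j1}(x)=\sum_kx_{jk}(g_{j1}-g_{jk})\ge\eta(g_{j1}-\mu_j)\ge\delta .$$
Likewise $z_{jK}(x)\le-\delta$. Hence $\bar z_{j1}>0>\bar z_{jK}$, and the algorithm cannot stop before $t$ first reaches $1-\eta$. Up to that moment every $s_j$ is one of the patterns (2.1).

Fix a player. His payoff under $g$ is $y=\mu+t(M-\mu)\ge\mu$, where $M=M_r$ for the rising pattern $r$ and $M\in[M_{r+1},M_r]$ for the falling pattern $r$. In the first case $g_{r+1}-\delta<y<g_r+\delta$, which forces $g_r>\mu$. In the second case $|y-g_{r+1}|<\delta$, which forces $g_{r+1}>\mu$. In both cases the pattern belongs to a leg of his zigzag, and $M-\mu\ge\kappa$. Dividing by $M-\mu$ shows that $t$ is at distance less than $\eta$ from the range of that leg. The ranges of any two players are thus less than $2\eta$ apart, so they intersect. Hence $s$ is a piece.

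When the sign of a player's strategy $r+1$ changes to or from zero, the current point satisfies the conditions of both patterns. Then $M$ is $M_r$ or $M_{r+1}$, and $|y-g_{r+1}|<\delta$. So $t$ is at distance less than $\eta$ from the turning point between the two legs. The range of every other player is at distance less than $2\eta$ from this turning point and therefore contains it. The two pieces are adjacent.

The sign vectors thus form a walk in the adjacency graph, starting at the first piece. When $t=1-\eta$, every current leg reaches above $1-2\eta$ and so is a last leg. The walk has then visited all $\ell$ pieces of the climb. It has made at least $\ell-1$ changes. Half of these add a zero, since there are no zeros at either end. Together with the evaluation at $v$, this gives both lower bounds.

Now let $z'=z$. In the sets $A(s)$ concerned, only a first strategy can have probability one. The small change at grid points therefore affects only $\bar z_{j1}$, and [1] prescribes a positive value there. So the algorithm follows the $\ell$ segments of the process exactly.

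By [1, Definition 3.3], $A(s)$ has one coordinate $t$ and one further coordinate for each zero of $s$. This makes at most $N+1$ coordinates, all in $[0,1]$. Adjacent simplices are separated by hyperplanes on which a coordinate, or a difference of two coordinates, is a multiple of $1/m$. A segment crosses at most
$$(N+1)(m-1)+\binom{N+1}2(2m-1)<(N+1)^2m$$
of these hyperplanes. $\square$

**Corollary 6.2.** *Take any $N$-person game with four strategies per player whose payoffs differ from those of (1.1) by at most $1/11$ at every pure strategy profile. For every grid size, a nondegenerate run of the exponent-ray algorithm from the barycentre makes at least $5^N$ pivot steps.*

*Proof.* On $[0,1/20]$ the four functions of $\theta$ in Example 4.2 have derivatives of absolute value at least $2/5$. Together with the intervals listed there, this gives $2\eta\ge1/(50N)$. Further, $\kappa=19N$ and all payoff gaps are at least 2. Hence $\delta\ge0.19$. The change in the payoffs changes each $z_{jk}$ by at most $2/11<0.19$. $\square$

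For comparison, in a game without interaction the product-ray algorithm crosses the $m$ one-dimensional simplices of $[v,x^*]$. By Lemma 2.1 and the same count of hyperplanes, the sum-ray algorithm crosses at most $N^3m$ simplices. Table 1 collects the numbers of segments.

| | product-ray | sum-ray | exponent-ray |
|---|---|---|---|
| worst payoffs, worst start | $1$ | $\le N$ | $(2K-3)^N$ |
| worst payoffs, barycentre, $K$ even | $1$ | $\le N$ | $(2K-3)^N$ |
| worst payoffs, barycentre, $K=3$ | $1$ | $\le N$ | $2N+1$ |
| worst payoffs, barycentre, $K\ge5$ odd | $1$ | $\le N$ | $(2K-5)^Ne^{o(N)}$ |
| random payoffs, barycentre, $K\ge4$ | $1$ | $\le N$ | $\exp(\Theta(\sqrt N))$ |
| worst payoffs, random start, $K\ge3$ | $1$ | $\le N$ | $\exp(\Theta(\sqrt N))$ |

Table 1. Numbers of segments for generic data and fixed $K$. The last two rows are expectations under the hypotheses of Theorems 5.2 and 5.3.

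The test games of [1] have at most four players and at most three strategies per player, so these results do not account for the particular figures reported there. They do show that the exponent-ray algorithm can fall far behind both other algorithms without any strategic dependence between the players. We have not determined the constants in front of $\sqrt N$, nor whether the factor $e^{o(N)}$ for odd $K\ge5$ is polynomial.

## References

[1] T.M. Doup, A.H. van den Elzen and A.J.J. Talman, "Simplicial algorithms for solving the nonlinear complementarity problem on the simplotope", Research Memorandum, Tilburg University, March 1986.

[2] T.M. Doup and A.J.J. Talman, "A new simplicial variable dimension algorithm to find equilibria on the product space of unit simplices", Mathematical Programming 37 (1987) 319–355.

[3] M. Dyer, M. Jerrum and H. Müller, "On the switch Markov chain for perfect matchings", Journal of the ACM 64 (2017); arXiv:1501.07725.

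[4] H. Edelsbrunner, D. Letscher and A. Zomorodian, "Topological persistence and simplification", Discrete and Computational Geometry 28 (2002) 511–533.

[5] A.H. van den Elzen, G. van der Laan and A.J.J. Talman, "Adjustment processes for finding equilibria on the simplotope", Research Memorandum FEW 196, Tilburg University, November 1985.

[6] P. Erdős and G. Szekeres, "A combinatorial problem in geometry", Compositio Mathematica 2 (1935) 463–470.

[7] P.W. Goldberg, C.H. Papadimitriou and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions", ACM Transactions on Economics and Computation 1 (2013); arXiv:1006.5352.

[8] J.E. Goodman, J. Pach and C.K. Yap, "Mountain climbing, ladder moving, and the ring-width of a polygon", American Mathematical Monthly 96 (1989) 494–510.

[9] J.M. Hammersley, "A few seedlings of research", Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1 (1972) 345–394.

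[10] G. van der Laan and A.J.J. Talman, "On the computation of fixed points in the product space of unit simplices and an application to noncooperative N person games", Mathematics of Operations Research 7 (1982) 1–13.

[11] V. Lifschitz and B. Pittel, "The number of increasing subsequences of the random permutation", Journal of Combinatorial Theory, Series A 31 (1981) 1–20.

[12] R. Savani and B. von Stengel, "Hard-to-solve bimatrix games", Econometrica 74 (2006) 397–429.

[13] M.J. Todd, "On the computational complexity of piecewise-linear homotopy algorithms", Mathematical Programming 24 (1982) 216–224.

[14] J.V. Whittaker, "A mountain-climbing problem", Canadian Journal of Mathematics 18 (1966) 873–882.

[15] M.M. Terzi and M. Mungan, "State transition graph of the Preisach model and the role of return point memory", Physical Review E 102 (2020) 012122; arXiv:2001.08486.
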